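# FED-MOTRACK: MINIMAX REGRET FOR TRACKING A MOVING PREFERENCE IN FEDERATED MULTI-OBJECTIVE ZEROTH-ORDER OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated system with conflicting objectives must follow a preference that changes over time. The existing zeroth-order guarantee for this setting compares the learner with one fixed decision. We instead compare it with the Pareto-optimal decision for the current preference, and we determine the minimax regret. Consider $P$ convex Lipschitz objectives with stationary means, $M$ clients with two-point feedback in dimension $d$, and a preference path of unit length. The optimal average regret over $T$ steps is

$$\Theta_P\Big(\big(d/(MT)\big)^{1/(3-2^{1-P})}\Big),$$

provided that $d\gtrsim P+\log(MT)$ and the clients synchronize at least once every $d/(M\log 2T)$ steps. The exponents are $2/5$, $4/11$, $8/23,\dots$ for $P=2,3,4,\dots$. Methods that see only the scalarized loss cannot exceed the exponent $1/3$. We obtain matching bounds for every path length and drift budget, and a single algorithm attains them without knowing either quantity. The main tool is a sharp version of Dudley's approximation theorem along curves: on any preference path of length $L$, a set of $\mathcal O_P(1+(L/\varepsilon)^{1-2^{1-P}})$ decisions contains an $\varepsilon$-optimal one for every preference visited.

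## 1 INTRODUCTION

Federated online learning lets clients act on streaming data while exchanging information only occasionally. Collaboration is especially valuable under zeroth-order feedback, because each client measures a single direction per step (Patel et al., 2023). Deployed systems also balance several objectives, such as accuracy, latency and energy, whose relative weights change during operation (Abels et al., 2019).

Anonymous (2027) combined these features in one model and asked how clients can track time-varying Pareto optimality from function values. Their method, FED-MOZOO, scalarizes the losses with the current preference $\lambda_t$. With $R$ communication rounds, its average regret is $\mathcal O(\sqrt{d/T}+d^{1/4}/\sqrt R)$ against the best fixed decision. A fixed decision can be poor for every preference that actually occurs, so this bound leaves the tracking question open.

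The natural remedy is to treat the scalarized loss as non-stationary. For a preference path of unit length, variation-budget theory then gives the rate $T^{-1/3}$ (Besbes et al., 2015). This approach ignores two facts: the preference is observed, and all the scalarized losses are mixtures of the same $P$ functions. We therefore ask: *What is the exact cost of following a moving preference, and how does it depend on the number of objectives?*

The answer is governed by the number of different decisions that a preference path can require at accuracy $\varepsilon$. A straight segment requires about $\varepsilon^{-1/2}$ of them, and no path of unit length requires more than about $\varepsilon^{-1}$. We show that the worst case is $\varepsilon^{-(1-2^{1-P})}$. Each additional objective halves the distance between this exponent and $1$.

Our contributions are the following.

- We cover the preference simplex by cells, each served by one decision, and give a sharp bound on the number of cells that a path can meet (Theorem 1).
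- We give an algorithm, **FED-MOTRACK**, that exploits this cover without knowing it. It allows heterogeneous clients, drifting objectives and adaptively chosen preferences (Theorem 2).
- We prove a lower bound that holds even with unlimited communication (Theorem 3). Together, the two bounds determine the minimax rate in the regime stated in the abstract (Corollary 1).
- We show that every method that sees only scalarized values, including FED-MOZOO with any restart rule, is polynomially slower (Proposition 2).

## 2 Related Work

### 2.1 Multi-Objective Optimization and Convex Approximation

Yang et al. (2023) study federated multi-objective learning, and Jiang et al. (2023) study multi-objective online learning. Their criteria do not require following a prescribed preference.

The theorem of Dudley (1974) and Bronshteyn & Ivanov (1975) implies that $\mathcal O_P(\varepsilon^{-(P-1)/2})$ decisions serve the whole simplex. Giesen et al. (2012) prove the bound $\Theta(\varepsilon^{-1/2})$ for one-parameter problems. Arya et al. (2023) give bounds sensitive to surface area, and Helfrich et al. (2021) treat multiplicative approximation with several parameters. We know of no earlier sharp bound along arbitrary curves.

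Our proof uses packings by local ellipsoids (Abdelkader & Mount, 2018), the self-concordance theorem of Bubeck & Eldan (2015), and the map "identity plus gradient" of Minty (1962), which also underlies Dudley's argument. The new step is to apply this map at a sequence of scales, each the square of the previous one.

### 2.2 Online and Zeroth-Order Federated Optimization

Duchi et al. (2015) and Shamir (2017) give optimal static rates for two-point feedback, and Patel et al. (2023) treat intermittent communication. Dynamic regret bounds such as those of Zhao et al. (2021) depend on the movement of the minimizers. This movement can be large even when the preference barely changes. Treating the preference as a Lipschitz context gives the rate $T^{-1/(P+1)}$ (Hazan & Megiddo, 2007; Akhavan et al., 2024). None of these bounds improves on $T^{-1/3}$ for our problem.

Our algorithm is built from known components. These are specialists (Freund et al., 1997; Blum & Mansour, 2007), experts on time intervals (Daniely et al., 2015), aggregation weighted by learning rates (van Erven & Koolen, 2016), and distributed minibatching (Dekel et al., 2012).

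## 3 Problem Setting

There are $M$ clients, $P\ge2$ objectives and $T=KR\ge2$ steps. The steps form $R$ blocks of length $K$, and clients communicate only between blocks. We write $p=P-1$. The decision set $\mathcal X$ is the Euclidean unit ball of $\mathbb R^d$.

At step $t$, all clients see a preference $\lambda_t$ in the probability simplex $\Delta_P$. Client $m$ plays $x_t^m\in\mathcal X$, selects two points of the ball $2\mathcal X$, and then observes its vector loss $\mathbf F_t^m$ at those points. The scalarized loss is $\phi_t^m=\langle\lambda_t,\mathbf F_t^m\rangle$. Below, $C$ and $c$ denote positive absolute constants, and $C_P$ denotes a constant depending only on $P$.

**Assumption 1** (Losses)**.** *Every component of every $\mathbf F_t^m$ is convex and $1$-Lipschitz on $2\mathcal X$. The losses may be random, with finite means. The losses of block $r$ are independent of the $\sigma$-field $\mathcal F_r$ generated by the earlier blocks and the preferences of block $r$.*

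This covers arbitrary deterministic losses, as in Anonymous (2027). It also allows any dependence within a block, and it lets the preferences of a block depend on all earlier blocks. For Lipschitz constant $G$ and radius $B$, regret and drift are measured in units of $GB$.

Let $\bar{\mathbf F}_t=\frac1M\sum_m\mathbb E\,\mathbf F_t^m$ be the mean global objective.

**Assumption 2** (Path length and drift)**.** *Almost surely,*

$$\sum_{t<T}\|\lambda_{t+1}-\lambda_t\|_1\le L,\qquad \sum_{t<T}\sup_{x\in\mathcal X}\|\bar{\mathbf F}_{t+1}(x)-\bar{\mathbf F}_t(x)\|_\infty\le V. \tag{3.1}$$

**Definition 1** (Tracking regret)**.** *Let $\operatorname{gap}_{\mathbf F}(\lambda,x)=\langle\lambda,\mathbf F(x)\rangle-\min_{x'\in\mathcal X}\langle\lambda,\mathbf F(x')\rangle$ and $\bar x_t=\frac1M\sum_m x_t^m$. The tracking regret is*

$$\overline{\mathrm{Reg}}_T=\frac1T\,\mathbb E\sum_{t=1}^T\operatorname{gap}_{\bar{\mathbf F}_t}(\lambda_t,\bar x_t). \tag{3.2}$$

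One could instead charge each client its own mean loss at $x_t^m$. All our results hold for that local-play version too. In our algorithm all clients play the same point. In our lower bounds all clients have the same mean loss, so Jensen's inequality applies.

**Definition 2** (Critical accuracy)**.** *For $\varepsilon\in(0,1]$ and $k\ge1$, set*

$$k_j=\min\{k^{2^{j-1}},\varepsilon^{-1/2}\},\qquad Q_\varepsilon(k)=k_1k_2\cdots k_p, \tag{3.3}$$

$$\mathcal N(\varepsilon)=\inf_{k\ge1}\Big\{\frac{L}{\varepsilon k}+\Big(1+\frac V\varepsilon\Big)Q_\varepsilon(k)\Big\}. \tag{3.4}$$

*For $n\ge1+V$, let $\varepsilon^\star(n)$ solve $\mathcal N(\varepsilon)=n\varepsilon^2$. For $n<1+V$, set $\varepsilon^\star(n)=1$.*

For $a\ge1$ we have $\mathcal N(\varepsilon)\le\mathcal N(\varepsilon/a)\le a^{1+p/2}\mathcal N(\varepsilon)$. Thus $\mathcal N$ is continuous and nonincreasing. Since $\mathcal N(1)=1+V$, the solution exists and is unique. Monotonicity also gives

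$$\varepsilon^\star(n/a)\le\sqrt a\,\varepsilon^\star(n)\qquad(a\ge1). \tag{3.5}$$

**Proposition 1** (Closed forms)**.** *Let $n\ge1+V$, $\alpha_i=1-2^{-i}$ and $\alpha=\alpha_p$. Up to absolute constants,*

$$\varepsilon^\star(n)\asymp\frac1{\sqrt n}+\Big(\frac{L^{\alpha}}n\Big)^{\frac1{2+\alpha}}+\Big(\frac{V+L^{\alpha}V^{1-\alpha}}n\Big)^{\frac13}\qquad\text{if }L\le1, \tag{3.6}$$

$$\varepsilon^\star(n)\asymp\frac1{\sqrt n}+\min_{0\le i\le p}\Big(\frac{L^{\alpha_i}}n\Big)^{1/(2+\alpha_i+(p-i)2^{-i-1})}\qquad\text{if }V=0. \tag{3.7}$$

**Proof.** Put $\bar J=1+V/\varepsilon$, $a=L/\varepsilon$, $b_i=\bar J\varepsilon^{-(p-i)/2}$ and $m_i=a^{\alpha_i}b_i^{1-\alpha_i}$, with $m_0=b_0$. Then $\bar JQ_\varepsilon(k)=\min_i b_ik^{2^i-1}$. The weighted AM–GM inequality gives $\mathcal N\ge\max\{\bar J,\min_im_i\}$. The choice $k=\max\{1,(a/b_i)^{2^{-i}}\}$ gives $\mathcal N\le\bar J+2m_i$. Hence $\mathcal N\asymp\bar J+\min_im_i$.

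If $L\le1$, then $a/\bar J\le1/\varepsilon$. The inequality $2^{-i}-2^{-p}\le(p-i)2^{-i-1}$ then shows that $m_p$ is the smallest of the $m_i$. Solving term by term and using (3.5) proves both formulas. ∎

## 4 FED-MOTRACK

### 4.1 Two-point estimator

All clients play a common point $x_t$. With $\delta=1/T$ and fresh independent directions $u_t^m$, uniform on the unit sphere, they form

$$g_t^m=\frac d{2\delta}\big[\phi_t^m(x_t+\delta u_t^m)-\phi_t^m(x_t-\delta u_t^m)\big]u_t^m,\qquad g_t=\frac1M\sum_mg_t^m. \tag{4.1}$$

**Lemma 1** (Estimator)**.** *There is an absolute constant $C_0\ge1$ with the following property. Given $x_t$ and $\phi_t^m$, for all $x\in\mathcal X$ and $\|v\|\le2$,*

$$\mathbb E\langle g_t^m,x_t-x\rangle\ge\phi_t^m(x_t)-\phi_t^m(x)-2\delta,$$

$$\|\mathbb Eg_t^m\|\le1,\qquad\mathbb E\|g_t^m\|^2\le C_0d,\qquad\mathbb E\exp\big(|\langle g_t^m,v\rangle|/C_0\big)\le2.$$

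**Proof.** The mean of $g_t^m$ is the gradient at $x_t$ of the average of $\phi_t^m$ over balls of radius $\delta$ (Shamir, 2017). That average is convex, $1$-Lipschitz and within $\delta$ of $\phi_t^m$. This gives the first two claims.

Set $a(u)=\sqrt d\,[\phi_t^m(x_t+\delta u)-\phi_t^m(x_t-\delta u)]/(2\delta)$ and $b(u)=\sqrt d\,\langle u,v\rangle/2$. Both functions are odd and $\sqrt d$-Lipschitz. By concentration on the sphere, each exceeds $s$ in absolute value with probability at most $2e^{-cs^2}$. The remaining claims follow from $\|g_t^m\|^2=da^2$ and $|\langle g_t^m,v\rangle|\le a^2+b^2$. ∎

### 4.2 Specialists and periodic aggregation

An integer matrix $A\in\mathbb Z^{p\times P}$ defines the *cell* $S_A=\{\lambda\in\Delta_P:\|A\lambda\|_\infty\le1\}$. A *specialist* $e=(I,A,\varepsilon_e)$ consists of an interval $I\subseteq[T]$, a matrix $A$ with entries bounded in absolute value by $30pT$, and a power of two $\varepsilon_e\in[1/T,1]$. It is *awake* at step $t$ if $t\in I$ and $\lambda_t\in S_A$. The set $\mathcal E$ of all specialists satisfies $\log(1+|\mathcal E|)\le C_P\log 2T$.

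Each specialist holds a decision $z_e$ and a weight $\omega_e$, both frozen during a block. The clients play

$$x_t=\frac{\sum_{e\text{ awake at }t}\omega_e\varepsilon_ez_e}{\sum_{e\text{ awake at }t}\omega_e\varepsilon_e}. \tag{4.2}$$

The denominator is positive because $([T],0,1)$ is always awake. Let $\mathcal T_{e,r}$ be the set of steps in block $r$ at which $e$ is awake. At the end of the block, the updates are, in this order,

$$\omega_e\leftarrow\omega_e\exp\Big(\frac{\varepsilon_e}K\sum_{t\in\mathcal T_{e,r}}\Big[\frac{\langle g_t,x_t-z_e\rangle}{2C_0}-\varepsilon_e\Big]\Big), \tag{4.3}$$

$$z_e\leftarrow\Pi_{\mathcal X}\Big(z_e-\frac{\varepsilon_e}{K+d/M}\sum_{t\in\mathcal T_{e,r}}g_t\Big). \tag{4.4}$$

**Algorithm 1** FED-MOTRACK

1. Every client sets $z_e=0$ and $\omega_e=1$ for all $e\in\mathcal E$.
2. For each block $r=1,\dots,R$:
   - At each step $t$, every client receives $\lambda_t$, plays (4.2) and forms $g_t^m$.
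   - After the last step, the server broadcasts the averages $g_t$ for the block.
   - Every client applies (4.3) and (4.4).

If the directions come from a shared seed, each client sends $K$ scalars per round, and it suffices to broadcast these $MK$ scalars.

## 5 Theoretical Analysis

The proof has three steps. We first attach to each preference an ellipsoid on which one decision is nearly optimal. We then count the ellipsoids that a path can meet. Finally, we show that the algorithm pays only for those ellipsoids.

### 5.1 Ellipsoids served by one decision

Fix $\varepsilon\in(0,1]$ and a map $\mathbf F$ with convex $1$-Lipschitz components. Subtracting $\mathbf F(0)$ does not change any gap, so assume $\mathbf F(0)=0$. Then

$$Y=\{y\in\mathbb R^P:\mathbf F(x)\le y\le2\cdot\mathbf 1\text{ for some }x\in\mathcal X\}$$

is a convex body in $[-1,2]^P$.

Parametrize preferences by $\lambda(\theta)=(\varepsilon\theta_1,\dots,\varepsilon\theta_p,1-\varepsilon\sum_j\theta_j)$. We identify $\Delta_P$ with its preimage $\Theta\subset\mathbb R^p$, which lies in a ball of radius $1/\varepsilon$ and has diameter at most $\sqrt2/\varepsilon$. For $\theta\in\mathbb R^p$, define

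$$\psi_0(\theta)=\log\int_Ye^{-\langle\lambda(\theta),y\rangle/\varepsilon}\,dy,\qquad\psi(\theta)=\psi_0(\theta)+\tfrac\varepsilon2\|\theta\|^2,\qquad H=\nabla^2\psi.$$

Let $\nu_\theta$ be the probability measure on $Y$ with density proportional to the integrand. Under $\nu_\theta$, the vector $(y_P-y_j)_{j\le p}\in[-3,3]^p$ has mean $\nabla\psi_0(\theta)$, covariance $\nabla^2\psi_0(\theta)$ and third central moment $\nabla^3\psi_0(\theta)$. Consequently

$$\|\nabla\psi_0\|\le3\sqrt p,\qquad\varepsilon I\preceq H\preceq10pI. \tag{5.1}$$

Write $E(\theta,s)=\{\theta':(\theta'-\theta)^\top H(\theta)(\theta'-\theta)\le s^2\}$. Every centered log-concave real random variable $X$ satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ (Bubeck & Eldan, 2015, Lemma 2). Linear images of $\nu_\theta$ are log-concave, so $\psi$ is self-concordant. The standard Hessian comparison (Nesterov, 2004, Theorem 4.1.6) then gives

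$$\tfrac14H(\theta)\preceq H(\theta')\preceq4H(\theta)\qquad\text{for }\theta'\in E(\theta,\tfrac12). \tag{5.2}$$

The mean of $\nu_\theta$ lies in $Y$, so there is $x(\theta)\in\mathcal X$ with $\mathbf F(x(\theta))\le\mathbb E_{\nu_\theta}y$. The next lemma extends a bound of Kalai & Vempala (2006) from the center of an ellipsoid to its other points.

**Lemma 2** (One decision per ellipsoid)**.** *If $\theta'\in\Theta\cap E(\theta,\frac12)$, then $\operatorname{gap}_{\mathbf F}(\lambda(\theta'),x(\theta))\le2P\varepsilon$.*

**Proof.** Let $y^*$ minimize $\langle\lambda(\theta'),\cdot\rangle$ over $Y$, and put $U(y)=\langle\lambda(\theta'),y-y^*\rangle/\varepsilon$. Since $\lambda(\theta')\ge0$, the gap is at most $\varepsilon\,\mathbb E_{\nu_\theta}U$.

The map $y\mapsto(y+y^*)/2$ sends $Y$ into itself and halves $U$. Hence $\int_Ye^{-U/2}\le2^P\int_Ye^{-U}$, that is, $\mathbb E_{\nu_{\theta'}}e^{U/2}\le2^P$. By Taylor's formula and (5.2),

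$$\mathrm{KL}(\nu_\theta\|\nu_{\theta'})=\psi_0(\theta')-\psi_0(\theta)-\langle\nabla\psi_0(\theta),\theta'-\theta\rangle\le\tfrac12.$$

The Donsker–Varadhan inequality now gives $\mathbb E_{\nu_\theta}U/2\le\frac12+P\log2\le P$. ∎

Set $\rho=1/(60\sqrt p)$. Choose a maximal set $\{\theta_a\}\subset\Theta$ for which the ellipsoids $E(\theta_a,\rho)$ are pairwise disjoint. This set is finite by (5.1).

**Lemma 3** (Cells)**.** *No point lies in more than $(4/\rho)^p$ of the ellipsoids $E(\theta_a,\frac12)$. There are integer matrices $A_a$, with entries bounded by $30p/\varepsilon$, whose cells $S_a$ cover $\Theta$ and satisfy $S_a\subseteq E(\theta_a,\frac14)$.*

**Proof.** Suppose $\zeta\in E(\theta_a,\frac12)$. By (5.2), $E(\theta_a,\rho)$ lies in $E(\zeta,2)$ and occupies at least a fraction $(\rho/4)^p$ of its volume. Disjointness gives the first claim.

Let $\theta\in\Theta$. By maximality, $E(\theta,\rho)$ meets some $E(\theta_a,\rho)$. Applying (5.2) twice through a common point gives $H(\theta_a)\preceq16H(\theta)$. The triangle inequality then gives $\theta\in E(\theta_a,5\rho)$.

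Define the real matrix $A_a^*$ by $A_a^*\lambda(\theta)=H(\theta_a)^{1/2}(\theta-\theta_a)/(10\rho)$. Its columns are the values of the right side at the vertices of $\Theta$, so its entries are at most $27p/\varepsilon$ in absolute value. Round each entry to the nearest integer to obtain $A_a$. Then $\|(A_a-A_a^*)\lambda\|_\infty\le\frac12$ on $\Delta_P$. Therefore

$$\Theta\cap E(\theta_a,5\rho)\subseteq S_a\subseteq E(\theta_a,15\rho\sqrt p)=E(\theta_a,\tfrac14).\qquad∎$$

### 5.2 How many cells a path can meet

Let $s_{a,1}\le\dots\le s_{a,p}$ be the semi-axes of $E(\theta_a,1)$. By (5.1), they are at most $\varepsilon^{-1/2}$. The next lemma shows that, when we count cells near a ball, only the axes shorter than its radius matter.

**Lemma 4** (Counting at one scale)**.** *For every Euclidean ball $\mathcal B\subset\mathbb R^p$ of radius $h\le1/\varepsilon$,*

$$\sum_{a:\,S_a\cap\mathcal B\ne\emptyset}\ \ \prod_{j:\,s_{a,j}<h}\frac1{s_{a,j}}\le C_P. \tag{5.3}$$

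**Proof.** Let $\mathcal B'$ be the concentric ball of radius $2h$. The map $\theta\mapsto\theta/h+\nabla\psi(\theta)$ is injective, because it is the gradient of a strongly convex function. By (5.1), it sends $\mathcal B'$ to a set of diameter at most $8+6\sqrt p$. A change of variables gives

$$\int_{\mathcal B'}\det\big(I/h+H(\theta)\big)\,d\theta\le C_P. \tag{5.4}$$

For each $a$ in the sum, choose a point of $S_a\cap\mathcal B$. Let $D_a$ be the ellipsoid centered there, with the principal directions of $H(\theta_a)$ and semi-axes $\frac14\min\{s_{a,j},h\}$. Then $D_a\subseteq\mathcal B'\cap E(\theta_a,\frac12)$. By (5.2), the integral in (5.4), restricted to $D_a$, is at least

$$C_P^{-1}\prod_{j=1}^p\min\{s_{a,j},h\}\Big(\frac1h+\frac1{s_{a,j}^2}\Big).$$

The $j$th factor is at least $1$ if $s_{a,j}\ge h$, and at least $1/s_{a,j}$ otherwise. By Lemma 3, each point lies in at most $C_P$ of the sets $D_a$. Summing over $a$ proves (5.3). ∎

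**Theorem 1** (Approximation along curves)**.** *The cells $S_a$ and the decisions $x_a=x(\theta_a)$, which depend only on $\mathbf F$ and $\varepsilon$, have the following properties.*

1. *Every preference lies in at least one cell and in at most $C_P$ cells.*
2. *If $\lambda\in S_a$, then $\operatorname{gap}_{\mathbf F}(\lambda,x_a)\le2P\varepsilon$.*
3. *For every $k\ge1$, a preference sequence of path length at most $L$ meets at most $C_P\big(L/(\varepsilon k)+Q_\varepsilon(k)\big)$ cells. In particular, it meets at most $C_P\big(1+(L/\varepsilon)^{1-2^{-p}}\big)$ cells.*

**Proof.** Parts 1 and 2 follow from Lemmas 2 and 3.

For part 3, take $k_1,\dots,k_p$ from (3.3). Say that cell $a$ has *type* $i$ if $i$ is the first index with $s_{a,i}>k_i$. If there is no such index, its type is $p+1$.

Apply Lemma 4 to a ball of radius $1/\varepsilon$ containing $\Theta$. Each cell of type $p+1$ contributes at least $1/Q_\varepsilon(k)$ to the sum. Hence there are at most $C_PQ_\varepsilon(k)$ such cells in the whole simplex.

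Now suppose that some cell has type $i\le p$. Then $k_i<\varepsilon^{-1/2}$, so $k_j=k^{2^{j-1}}$ for all $j\le i$. It follows that

$$k_1\cdots k_{i-1}=k_i/k. \tag{5.5}$$

In the coordinates $\theta$, the sequence has Euclidean length at most $L/\varepsilon$. It is therefore covered by at most $1+L/(\varepsilon k_i)$ balls of radius $k_i$. Apply Lemma 4 to each of them. For a cell of type $i$, only axes with $j<i$ enter the product, so the cell contributes at least $1/(k_1\cdots k_{i-1})$. By (5.5), the number of type-$i$ cells met is at most

$$C_P\,k_1\cdots k_{i-1}\Big(1+\frac L{\varepsilon k_i}\Big)\le C_P\Big(Q_\varepsilon(k)+\frac L{\varepsilon k}\Big).$$

Summing over the types gives the first bound. For the second, use $Q_\varepsilon(k)\le k^{2^p-1}$ with $k=\max\{1,(L/\varepsilon)^{2^{-p}}\}$. ∎

### 5.3 From cells to tracking regret

Let $\tau_{e,r}=|\mathcal T_{e,r}|$ and $\tau_e=\sum_r\tau_{e,r}$.

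**Lemma 5** (Regret against a list of specialists)**.** *Let $\mathcal S$ be a deterministic list of specialists with common accuracy $\varepsilon$, each paired with a fixed point $x_e^\circ\in\mathcal X$. Suppose that, almost surely, at most $N$ members of $\mathcal S$ are ever awake. Then*

$$\mathbb E\sum_{e\in\mathcal S}\ \sum_{t:\,e\text{ awake}}\langle\lambda_t,\bar{\mathbf F}_t(x_t)-\bar{\mathbf F}_t(x_e^\circ)\rangle\le C\varepsilon\,\mathbb E\sum_{e\in\mathcal S}\tau_e+\frac{C_PN}\varepsilon\Big(K\log2T+\frac dM\Big). \tag{5.6}$$

**Proof.** The preferences, decisions, weights and awake sets of block $r$ are $\mathcal F_r$-measurable. Write $\mathbb E_r$ for expectation given $\mathcal F_r$. By Lemma 1 and Assumption 1, each summand on the left of (5.6) is at most $\mathbb E_r\langle g_t,x_t-x_e^\circ\rangle+2\varepsilon$. We split the inner product at the current value of $z_e$.

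*Aggregation.* For any $e\in\mathcal E$ with $\tau_{e,r}>0$, put

$$Z_e=\frac{\varepsilon_e}{2C_0K}\sum_{t\in\mathcal T_{e,r}}\langle g_t,x_t-z_e\rangle,\qquad s=\frac{\varepsilon_e\tau_{e,r}}{2K}\le\frac12.$$

The ratio $Z_e/s$ is an average of the variables $\langle g_t^m,x_t-z_e\rangle/C_0$. Lemma 1 and convexity give $\mathbb E_r\exp(|Z_e|/s)\le2$, and hence $|\mathbb E_rZ_e|\le\frac12$. Comparing power series gives $\exp(Z_e)\le1+Z_e+s^2\exp(|Z_e|/s)$. Therefore

$$\mathbb E_r\exp(Z_e)\le(1+\mathbb E_rZ_e)(1+4s^2)\le(1+\mathbb E_rZ_e)\exp(\varepsilon_e^2\tau_{e,r}/K).$$

So the updated weight has conditional mean at most $\omega_e(1+\mathbb E_rZ_e)$. This also holds when $\tau_{e,r}=0$, with $Z_e=0$.

By (4.2), $\sum_e\omega_eZ_e=0$. The total weight is thus a supermartingale, and its final value $W$ satisfies $\mathbb E\log(1+W)\le\log(1+|\mathcal E|)$. No single weight exceeds $W$, so (4.3) gives

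$$\sum_{t:\,e\text{ awake}}\langle g_t,x_t-z_e\rangle\le2C_0\Big(\varepsilon\tau_e+\mathbf 1\{\tau_e>0\}\frac K\varepsilon\log(1+W)\Big). \tag{5.7}$$

*Descent.* Let $\gamma=\varepsilon/(K+d/M)$ and $G_{e,r}=\sum_{t\in\mathcal T_{e,r}}g_t$. Expanding $\|z_e-x_e^\circ\|^2$ along (4.4) and telescoping gives

$$\sum_{t:\,e\text{ awake}}\langle g_t,z_e-x_e^\circ\rangle\le\frac{\mathbf 1\{\tau_e>0\}}{2\gamma}+\frac\gamma2\sum_r\|G_{e,r}\|^2. \tag{5.8}$$

Given $\mathcal F_r$ and the losses of the block, the vectors $g_t^m$ are independent. By Lemma 1,

$$\mathbb E_r\|G_{e,r}\|^2\le\tau_{e,r}^2+C_0\tau_{e,r}d/M\le C_0\tau_{e,r}(K+d/M).$$

Add (5.7) and (5.8), sum over $\mathcal S$, and take expectations. ∎

**Theorem 2** (Tracking regret)**.** *Under Assumptions 1 and 2, FED-MOTRACK satisfies*

$$\overline{\mathrm{Reg}}_T\le C_P\,\varepsilon^\star(n),\qquad n=\Big(\frac d{MT}+\frac{\log2T}R\Big)^{-1}. \tag{5.9}$$

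**Proof.** Gaps are at most $2$, so we may assume $\varepsilon^\star(n)<1$. Since $\mathcal N\ge1$ and $n\le T$, we have $\varepsilon^\star(n)\ge T^{-1/2}$. Let $\varepsilon$ be the smallest power of two that is at least $\varepsilon^\star(n)$. Then $\varepsilon\in[1/T,1]$ and $\mathcal N(\varepsilon)\le n\varepsilon^2$.

Split $[T]$ into at most $1+V/\varepsilon$ intervals, each with internal drift at most $\varepsilon$. For each interval $I$, apply Theorem 1 to the mean objective at its first step. Put every specialist $(I,A_a,\varepsilon)$ into $\mathcal S$, paired with $x_a$. This list is deterministic.

At each step, between $1$ and $C_P$ members of $\mathcal S$ are awake. The point paired with any awake member has current gap at most $(2P+2)\varepsilon$. Summing part 3 of Theorem 1 over the intervals with a common $k$, and optimizing $k$, shows that at most $C_P\mathcal N(\varepsilon)$ members are ever awake.

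Gaps are nonnegative, so counting each step once per awake member can only increase their sum. Lemma 5 therefore gives

$$\overline{\mathrm{Reg}}_T\le C_P\Big(\varepsilon+\frac{\mathcal N(\varepsilon)}{n\varepsilon}\Big)\le2C_P\,\varepsilon.\qquad∎$$

## 6 Lower Bounds

### 6.1 A matching bound for all algorithms

The hard path sweeps a grid with side lengths about $k,k^2,k^4,\dots$. Each grid point forces the learner into a separate part of the decision set, where it faces an independent estimation problem. The testing step is Assouad's method, used for two-point feedback by Duchi et al. (2015).

**Theorem 3** (Lower bound)**.** *Let $n_0=MT/d$. Suppose $1+V\le n_0\le T$ and $d\ge C(P+\log MT)$ for a sufficiently large $C$. For every algorithm, some instance satisfying Assumptions 1 and 2 has*

$$\overline{\mathrm{Reg}}_T\ge c\,2^{-P}P^{-2}\,\varepsilon^\star(n_0).$$

*This holds even with unlimited communication and a preference sequence known in advance. The losses can be taken independent across steps and clients, with the same law for all clients.*

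**Proof.** Put $\varepsilon=\varepsilon^\star(n_0)$, $\bar J=1+V/\varepsilon$ and $J=\lfloor\bar J\rfloor$.

*Step 1: the path.* If $L\le2\varepsilon\bar J$, let $k=1$. Otherwise let $k>1$ solve $2\varepsilon k\,Q_\varepsilon(k)\bar J=L$. In both cases,

$$\bar JQ_\varepsilon(k)\le\mathcal N(\varepsilon)\le3\bar JQ_\varepsilon(k).$$

The upper bound follows by substituting $k$ in (3.4). For the lower bound, use the second term of (3.4) at arguments at least $k$, and the first term at smaller arguments.

Let $q_j=\lfloor k_j\rfloor$ and $N=q_1\cdots q_p$. Since $\mathcal N(\varepsilon)=n_0\varepsilon^2\le T$,

$$\frac{n_0\varepsilon^2}{6\cdot2^p}\le JN\le T. \tag{6.1}$$

For $a\in\prod_j\{0,\dots,q_j-1\}$, define $\mu_j^a=a_jq_j\varepsilon/p$ and $\lambda^a=(\mu^a,1-\sum_j\mu_j^a)$. These points lie in $\Delta_P$ because $q_j^2\varepsilon\le1$.

Traverse the grid in snake order, with the first coordinate changing fastest. Coordinate $j$ changes fewer than $q_j\cdots q_p$ times, and each change has $\ell_1$-length $2q_j\varepsilon/p$. By (3.3), $k_j\le k\,k_1\cdots k_{j-1}$. One traversal therefore has length at most $2\varepsilon kQ_\varepsilon(k)$, and its length is zero if $k=1$.

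The sequence consists of $J$ traversals, called phases, in alternating directions. Its length is at most $L$. By (6.1), we can let it stay at least $T/(2JN)$ steps at each grid point in each phase.

*Step 2: the objectives.* Let $\ell=\lfloor(d-p)/2\rfloor\ge d/3$. Write $x=(y,w,z)\in\mathbb R^p\times\mathbb R^\ell\times\mathbb R^\ell$, ignoring any leftover coordinate. Since $2^\ell\ge T\ge N$, a volume argument gives points $w_a$ with $\|w_a\|\le\frac12$ and pairwise distances at least $\frac14$. Put $\beta=\varepsilon/(4p^2)$ and

$$f_0(y,w)=\max_b\big\{\langle\mu^b,y\rangle-\beta\|b\|^2+\beta\|w-w_b\|\big\},$$

where $b$ ranges over the grid. Taking $b=a$ shows that

$$f_0(y,w)-\langle\mu^a,y\rangle\ge-\beta\|a\|^2+\beta\|w-w_a\|. \tag{6.2}$$

Equality holds at $(y^a,w_a)$, where $y_j^a=a_j/(2pq_j)$. Indeed, the $b$th term of the maximum there equals $\beta(\|a\|^2-\|a-b\|^2+\|w_a-w_b\|)$, which is largest at $b=a$.

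Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi(s)=0$ for $s\ge1/100$. Define

$$\Phi(w,z)=\big(\chi(\|w-w_a\|^2)\,z\big)_a\in\mathbb R^{N\ell}.$$

The $N$ bumps have disjoint supports. On the ball of radius $2$, the map $\Phi$ and its first two derivatives are therefore bounded in operator norm by absolute constants. Hence there are absolute constants $C_1\ge1$ and $C_2$ such that, for every $\sigma\in\{\pm1\}^{N\ell}$, the function

$$U_\sigma(w,z)=C_1(\|w\|^2+\|z\|^2)+\ell^{-1/2}\langle\sigma,\Phi(w,z)\rangle$$

is convex and $C_2$-Lipschitz on that ball.

Let $\kappa=c_12^{-p}\beta$, where $c_1\le\min\{1,1/C_2\}$ is a small absolute constant. With the convention $y_P=0$, define $\mathbf F^\sigma$ by

$$f_v^\sigma(x)=\tfrac18\big[f_0(y,w)-y_v+\kappa U_\sigma(w,z)\big],\qquad v\in[P].$$

These functions are convex and $\frac12$-Lipschitz on $2\mathcal X$. By (6.2) and $\kappa C_2\le\beta$, every $x\in\mathcal X$ satisfies

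$$8\langle\lambda^a,\mathbf F^\sigma(x)\rangle\ge-\beta\|a\|^2+\kappa U_\sigma(w_a,z),$$

with equality when $(y,w)=(y^a,w_a)$. The right side is a quadratic in $z$, minimized at $z^a=-\sigma_a/(2C_1\sqrt\ell)$. The point $(y^a,w_a,z^a)$ lies in $\mathcal X$, since each of its three parts has norm at most $\frac12$. Thus

$$\operatorname{gap}_{\mathbf F^\sigma}(\lambda^a,x)\ge\frac{\kappa C_1}8\|z-z^a\|^2\ge\frac{\kappa}{32C_1\ell}\,\#\{l:\sigma_{a,l}z_l\ge0\}. \tag{6.3}$$

Each phase has its own sign vector, so there are $JN\ell$ hidden bits in total. A change of phase moves the objectives by at most $\kappa/4\le\varepsilon$ on $\mathcal X$. The drift is therefore at most $(J-1)\varepsilon\le V$.

*Step 3: information.* During a phase with sign vector $\sigma$, let

$$\mathbf F_t^m(x)=\mathbf F^\sigma(x)+(\langle\xi_t^m,x\rangle+\zeta_t^m)\mathbf 1,$$

with independent Gaussians $\xi_t^m\sim\mathsf N(0,I/(16d))$ and $\zeta_t^m\sim\mathsf N(0,1)$. We truncate $\xi_t^m$ in Step 4.

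Consider a query pair $x^1,x^2$. Flipping bit $(a,l)$ of the current phase changes the answer at $x^i$ by $D_i\mathbf 1$, where $D_i=-\sigma_{a,l}\,\kappa\,\Phi_{a,l}(x^i)/(4\sqrt\ell)$. The same change results from shifting $\xi$ by

$$v=\frac{D_1-D_2}{\|x^1-x^2\|^2}(x^1-x^2)$$

and $\zeta$ by $D_1-\langle v,x^1\rangle$. Here $v=0$ if $x^1=x^2$. By data processing, the divergence between the two laws of the answers is at most $(8d+4)\|v\|^2+D_1^2$.

Since $\Phi$ is bounded and Lipschitz, the sum of these divergences over $(a,l)$ is at most $Cd\kappa^2/\ell\le3C\kappa^2$. Bits of other phases do not affect the answers.

Fix all the hidden bits, and let $\mathbb P$ be the law of the transcript, including the algorithm's randomness. Let $\mathbb P^{(\iota)}$ be its law after bit $\iota$ is flipped. The chain rule and (6.1) give

$$\frac1{JN\ell}\sum_\iota\mathrm{KL}(\mathbb P\|\mathbb P^{(\iota)})\le\frac{C\kappa^2MT}{JN\ell}\le C'c_1^2\le\frac12$$

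for small enough $c_1$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\frac12$.

*Step 4: testing.* Condition each $\xi_t^m$ on $\|\xi_t^m\|\le\frac12$. This preserves independence and the means, and it makes the losses $1$-Lipschitz. It changes each transcript law by at most $MTe^{-d/2}\le\frac18$ in total variation. The average distance is now at most $\frac34$.

Draw the hidden bits uniformly. Let $\mathrm{TV}_\iota$ be the expected distance for bit $\iota$, and suppose that $\iota$ is bit $(a,l)$ of some phase. At any step of that phase with preference $\lambda^a$, the $z$-part of $\bar x_t$ satisfies $\sigma_{a,l}z_l\ge0$ with probability at least $(1-\mathrm{TV}_\iota)/2$. By (6.3), the regret averaged over the bits is at least

$$\frac1{2JN}\cdot\frac\kappa{32C_1\ell}\sum_\iota\frac{1-\mathrm{TV}_\iota}2\ge\frac\kappa{512C_1}.$$

Some fixed choice of the bits attains this bound. ∎

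The construction also shows that the count in Theorem 1 is sharp when $d$ is large enough. Take any $\varepsilon$, with $V=0$ and $\kappa=0$. By (6.2), a decision has gap below $\beta/64$ for at most one grid point. The path therefore requires $N\ge\mathcal N(\varepsilon)/(6\cdot2^p)$ decisions at that accuracy.

**Corollary 1** (Minimax rate)**.** *Suppose $MT/d\ge1+V$, $d\ge C(P+\log MT)$ and $MK\log2T\le d$. For every $L\ge0$, the minimax tracking regret is $\Theta_P\big(\varepsilon^\star(MT/d)\big)$. For $L=1$ and $V=0$, it is*

$$\Theta_P\Big(\big(d/(MT)\big)^{1/(3-2^{1-P})}\Big).$$

**Proof.** The hypotheses give $n_0\le T$ and $n\ge n_0/2$. Combine Theorems 2 and 3 with (3.5) and (3.6). ∎

**Interpretation and sanity checks.** For $L=V=0$ we recover the two-point rate $\sqrt{d/(MT)}$. For $L=0$ and $V>0$ we recover the cube-root law of Besbes et al. (2015). When $V\le L\le1$, the effective variation in the last term of (3.6) is the weighted geometric mean $L^{\alpha}V^{1-\alpha}$ in place of $L+V$. In (3.7), the term $i=0$ corresponds to Dudley's theorem and applies to very long paths. The other $P-1$ terms come from Theorem 1. Finally, for $L=1$ and $P\approx\log_2\log n_0$, the lower bound already reaches $n_0^{-1/3}$ up to logarithmic factors.

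**Gradient feedback.** The same exponents hold for a single learner ($M=K=1$) that observes values and subgradients at one point per step. Using the scalarized subgradient as $g_t$, Lemma 1 holds with $d$ replaced by $1$. This gives regret at most $C_P\,\varepsilon^\star(T/\log2T)$.

For the lower bound, take $v$ in Step 3 to be the change in the gradient. The Jacobian of $\Phi$ has squared Frobenius norm at most $Cd$, so the information bound grows by a factor of order $d$. Theorem 3 then holds with $n_0=T$.

**Scope of the guarantee.** Theorem 2 holds for all $M$, $K$ and $d$. When $MK\log2T>d$ and Theorem 3 applies, the two bounds differ by at most $C_P\sqrt{MK\log(2T)/d}$. We do not determine the optimal dependence on $R$ in that regime. The lower bound uses random losses and requires at least logarithmic dimension. The algorithm keeps $(PT)^{\mathcal O(P^2)}$ specialists, so it runs in polynomial time for fixed $P$ but is not practical as stated.

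### 6.2 A barrier for scalarized methods

Call an algorithm *scalarized* if it accesses the preferences and losses only through queried values of $\phi_t^m$. FED-MOZOO is scalarized. So is any single-objective dynamic-regret method applied to $\phi_t^m$.

**Proposition 2** (Scalarization is suboptimal)**.** *Let $L=1$, $V=0$ and $M\le T^2$. Every scalarized algorithm has $\overline{\mathrm{Reg}}_T\ge(MT)^{-1/3}/64$ on some instance, even with unlimited communication.*

**Proof.** We adapt the phase construction of Besbes et al. (2015). Let $J=\lceil(MT)^{1/3}\rceil\le T$ and $h=1/(4J)$. Split time into $J$ phases of length at most $2T/J$, with independent uniform signs $\sigma_i$. Let $x_{(1)}$ denote the first coordinate of $x$. In phase $i$, set

$$\lambda_t=\tfrac12(1+\sigma_ih,\,1-\sigma_ih,\,0,\dots,0),\qquad\mathbf F_t^m(x)=\tfrac14x_{(1)}\big[(1,-1,0,\dots,0)+(b_t^m-\sigma_ih)\mathbf 1\big].$$

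Given the $\sigma_i$, the variables $b_t^m\in\{\pm1\}$ are independent with mean $\sigma_ih$. For each choice of the $\sigma_i$, the mean objective is constant in time and the path length is at most $2hJ\le1$.

The scalarized loss is $b_t^mx_{(1)}/4$, so the algorithm learns about $\sigma_i$ only through the variables $b_t^m$ of phase $i$. Their laws under the two signs have divergence at most $3h^2\cdot2MT/J\le\frac38$. The total variation distance is thus at most $\frac12$. The gap equals $\frac h4(1+\sigma_ix_{(1)})$, so its mean is at least $h/8\ge(MT)^{-1/3}/64$ at every step. ∎

For fixed $d$, $M$, $K$ and $P$, Theorem 2 improves on this barrier by a polynomial factor in $T$.

## 7 CONCLUSION

We determined the minimax regret of following a moving preference from two-point feedback, in the regime where communication permits a linear speedup. Along a path of unit length, the rate has exponent $1/(3-2^{1-P})$. This exponent comes from a sharp bound on the number of nearly optimal decisions needed along a curve, and attaining it requires using more than the scalarized loss. Three questions remain open: the exact cost of rarer communication, the rate in constant dimension, and whether a practical algorithm attains the same bound.
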